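\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\dist{{\rm dist}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\e{\epsilon}
\def\endproof{\hfill$\blacksquare$\par}

\begin{document}
\begin{frontmatter}

\title{Linear Stochastic Systems with i.i.d. Uncertainties: Size versus Conservatism of Slack-Free Design LMIs in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper quantifies how small a Linear Matrix Inequality (LMI) for mean-square state-feedback design can be made by accepting conservatism. We consider discrete-time linear systems with $n$ states, $m$ inputs and i.i.d. multiplicative uncertainties, and LMIs whose only variables are the usual pair $(X,Y)$, with gain $YX^{-1}$. Such an LMI has conservatism at most $1+\e$ if its solutions satisfy the exact stability inequality and include every pair that still satisfies it when the covariance of the uncertainties is multiplied by $1+\e$. For $0<\e\le1$, $n\ge C\e^{-10}$ and $m\ge n/4$, we prove that some systems force every such LMI to have size at least $cn^2/\e^2$, where $c,C>0$ are absolute constants. No structure is imposed on the LMI, and the bound holds for both the Lyapunov and the covariance form of the stability inequality. Gaussian compression gives size $O(n(n+m)/\e^2)$ for every system, so the bound is sharp in this range when $m=O(n)$. LMIs with slack variables are not covered by the bound. For a recent one, of size $4n^2+nm$, we show separately that the multiplier proposed with it only admits gains of norm less than $2$.
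\end{abstract}

\end{frontmatter}

\section{Introduction}
Linear systems with random coefficients model plants whose parameters fluctuate from one sampling instant to the next. When the coefficients are independent and identically distributed (i.i.d.) in time, mean-square stabilization by state feedback is a convex problem \cite{Boyd}. The necessary and sufficient LMI of \cite{Hosoe} has only two matrix variables, but its size can reach $n+n^2(n+m)$.

This cubic growth has motivated smaller sufficient conditions \cite{MoussaA,MoussaB,Source}. In particular, Moussa, Peaucelle, Hosoe and Fiacchini \cite{Source} obtain one of size $4n^2+nm$ from the covariance recursion. They assess its conservatism numerically, through the largest variance for which it remains feasible. Their comparison raises a question that does not depend on a particular construction: how much variance must be given up to reach a prescribed size?

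Known lower bounds on the size of an LMI without additional variables rely on the algebraic boundary of its feasible set \cite{Kummer}, on polyhedral sections \cite{SPW}, or on the dimension of the set of extreme points of the polar \cite{LiShu}. They concern exact descriptions. The exponential bound of \cite{RRSW}, for certain hyperbolicity cones, tolerates only an exponentially small error. To our knowledge, no lower bound was available for stochastic design conditions that may lose a fixed fraction of the variance.

In this paper, we answer the question for LMIs that have the same variables as the exact condition and approximate its feasible set. For $n/4\le m=O(n)$ and $n\ge C\e^{-10}$, the worst-case size needed for conservatism $1+\e\le2$ is
\[
\Theta\left(n^2/\e^2\right).
\]
The main contribution is the lower bound. Its difficulty is that an arbitrary LMI need not come from a noise model: it may, for instance, combine blocks that are each accurate in a different region. We construct a system for which any accurate LMI of size $N$ nevertheless yields an accurate noise model with $O(N/n)$ scalar sources. A counting argument then shows that $\Omega(n/\e^2)$ sources are necessary. This last step is in the spirit of the encoding bound of \cite{LN} for dimension reduction, and it counts sign patterns as in \cite{AFR}.

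The upper bound is included to show sharpness, and we claim no novelty for its method. Random compression of completely positive operators was studied in \cite{LW}, and that of polynomial images in \cite{ZK}. The general bounds there carry a logarithmic factor, which a classical packing argument \cite{Dudley} avoids.

\subsection*{Paper structure}
Section~\ref{S:problem} defines conservatism and states the problems. Section~\ref{S:existing} collects existing results. Section~\ref{S:system} constructs the hard system, and Section~\ref{S:lower} proves the lower bound (Theorem~\ref{Th:lower}). Section~\ref{S:upper} gives the matching design condition. Section~\ref{S:assess} examines the condition of \cite{Source}, and Section~\ref{S:conclusion} discusses what remains open.

\subsection*{Notation}
$\S^n$, $\S^n_+$ and $\S^n_{++}$ are the symmetric, positive semidefinite and positive definite matrices of order $n$. A linear map between spaces of symmetric matrices is \emph{positive} if it preserves positive semidefiniteness. We write $\{Q\}^{\mathcal S}=Q+Q^T$, $Q^+$ for the pseudoinverse, and $e_a$ for the coordinate vectors. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, while $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the Frobenius, nuclear and entrywise $\ell_1$ norms. Spheres carry the uniform probability measure, and $\E_y$ is the average over unit vectors $y$. The \emph{size} of an LMI is the order of its matrix. All constants, including those in $O(\cdot)$, are absolute.

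\section{Problem statement}\label{S:problem}
Consider the system
\begin{equation}\label{Eq:sys}
x_{k+1}=\big(\bar A+\tilde A(\xi_k)\big)x_k+\big(\bar B+\tilde B(\xi_k)\big)u_k,
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$. The sequence $(\xi_k)$ is i.i.d., and the entries of $\tilde A$ and $\tilde B$ are centered and square integrable. For $X\in\S^n$ and $Y\in\R^{m\times n}$, put
\[
\bar R=\bar AX+\bar BY,\qquad \tilde R=\tilde A(\xi_0)X+\tilde B(\xi_0)Y .
\]
For $\gamma\ge1$, let $\mathcal C_\gamma$ be the open cone of pairs $(X,Y)$ with $X\succ0$ that satisfy one of the following inequalities, chosen once and for all:
\begin{align}
X&\succ \bar R^TX^{-1}\bar R+\gamma\,\E\big[\tilde R^TX^{-1}\tilde R\big]&&\text{(Lyapunov form)},\label{Eq:Lyap}\\
X&\succ \bar RX^{-1}\bar R^T+\gamma\,\E\big[\tilde RX^{-1}\tilde R^T\big]&&\text{(covariance form)}.\label{Eq:Cov}
\end{align}
In either form, the mean-square stabilizing gains are exactly the matrices $K=YX^{-1}$ with $(X,Y)\in\mathcal C_1$ \cite{Boyd,Hosoe}. The cone $\mathcal C_\gamma$ plays the same role when the covariance of the uncertainties is multiplied by $\gamma$.

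\begin{definition}\label{Def}
Let $L:\S^n\times\R^{m\times n}\to\S^N$ be affine. The LMI $L(X,Y)\succ0$ has conservatism at most $\gamma$ if
\[
\mathcal C_\gamma\subseteq\{(X,Y):L(X,Y)\succ0\}\subseteq\mathcal C_1 .
\]
\end{definition}

Such an LMI is sufficient for stabilization, and it is feasible whenever the system would remain stabilizable with $\gamma$ times the covariance. Its coefficients may depend on the system in any way. For this reason the definition compares feasible sets: if only feasibility were required, the LMI could simply encode a precomputed solution. The whole set also matters when further constraints are placed on $(X,Y)$.

We address three problems. \textbf{First}, we seek a lower bound on the size of every LMI with conservatism at most $1+\e$. \textbf{Second}, we seek a construction that attains it. \textbf{Third}, we ask whether the condition of \cite{Source}, which uses other variables, guarantees any fraction of the admissible variance.

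\section{Existing design conditions and probabilistic results}\label{S:existing}
Write $\tilde F=[\tilde A(\xi_0)\ \ \tilde B(\xi_0)]$. Factorizing its covariance matrix gives $F_1,\dots,F_r$, with $r\le n(n+m)$, such that
\begin{equation}\label{Eq:Kraus}
\E\big[(y^T\tilde Fz)^2\big]=\sum_{i=1}^r(y^TF_iz)^2\qquad\text{for all }y,z .
\end{equation}
Let $\mathbf R$ be the block column formed by $\bar R$ and the matrices $F_i\left(\begin{smallmatrix}X\\Y\end{smallmatrix}\right)$. By a Schur complement, $\mathcal C_1$ is described in the Lyapunov form by
\begin{equation}\label{Eq:exact}
\begin{pmatrix}X&\mathbf R^T\\ \mathbf R&I_{r+1}\otimes X\end{pmatrix}\succ0 .
\end{equation}
This is the condition of \cite{Hosoe} with the mean kept separate. Its size is $n(r+2)$. Transposing each block of $\mathbf R$ gives the covariance form.

\begin{remark}\label{Rem:slack}
The restriction to the variables $(X,Y)$ is essential. With a slack variable $U\in\S^m$, the covariance form of $\mathcal C_1$ is the projection of the set
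\[
Z=\begin{pmatrix}X&Y^T\\Y&U\end{pmatrix}\succ0,\qquad X\succ[\bar A\ \ \bar B]Z[\bar A\ \ \bar B]^T+\E\big[\tilde FZ\tilde F^T\big],
\]
which is an LMI of size $2n+m$; see \cite{Gattami,Coppens} for this second-moment formulation.
\end{remark}

We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item A list of $M$ real polynomials of degree at most $2$ in $v\le M$ variables takes at most $(16eM/v)^v$ sign patterns in $\{-1,0,1\}^M$ \cite{Warren,Alon}.
\item The unit ball and the unit sphere of $\R^a$ have $\delta$-nets with at most $(1+2/\delta)^a$ points \cite[Section~4.2]{Vershynin}.
\item If $a\ge b$, the smallest singular value of a standard Gaussian $a\times b$ matrix is at least $\sqrt a-\sqrt b-s$ with probability at least $1-e^{-s^2/2}$ \cite{DS}.
\item If $f$ is $\lambda$-Lipschitz on the unit sphere of $\R^j$, then $|f-\E_yf|\ge s$ has probability at most $2\exp(-c_0js^2/\lambda^2)$, for a constant $c_0>0$ \cite[Theorem~5.1.4]{Vershynin}.
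\item Let $\mathcal T=-\mathcal T$ be a set of unit vectors whose $\delta$-separated subsets have at most $\mathcal P(\delta)$ points. A standard Gaussian matrix $\Gamma$ with $r$ rows satisfies \cite[Theorems~8.1.3 and~9.1.1]{Vershynin}
\[
\E\sup_{x\in\mathcal T}\big|\|\Gamma x\|-\sqrt r\big|=O\Big(\int_0^2\sqrt{\log\mathcal P(\delta)}\,d\delta\Big).
\]
\end{enumerate}

\section{A system with incompressible uncertainties}\label{S:system}
The following lemma provides a noise model with $tp$ sources that cannot be imitated, even on average, with a small fraction of that number.

\begin{lemma}\label{Lem:hard}
There are constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $p\ge C_1$ be even, and let $t\ge1$ and $j$ be integers with $2t\le j\le p$. Then there is a linear map $G:\R^j\to\R^{tp\times p}$ such that
\begin{enumerate}[label=(\alph*)]
\item $\|G(y)\|\le10\|y\|$ for all $y$;
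\item every affine map $\psi:\R^j\to\R^{r\times p}$ with $r\le c_1tp$ satisfies
\[
\E_y\big\|\psi(y)^T\psi(y)-G(y)^TG(y)\big\|_*\ge c_1p/\sqrt t .
\]
\end{enumerate}
\end{lemma}

\paragraph*{Proof}
Let $G(y)=\sum_iy_iG_i$, where all entries of the $G_i$ are independent $\mathcal N(0,1/(tp))$. The maximum of $x^TG(y)z$ over unit vectors is at most twice its maximum over three $\frac16$-nets, which give at most $13^{3tp}$ triples. Hence (a) fails with probability at most $13^{3tp}e^{-25tp/2}<1/4$.

For (b), we may take $r=\lfloor c_1tp\rfloor$. Call an orthonormal frame $(x_1,\dots,x_t,x'_1,\dots,x'_t)$ in $\R^j$ \emph{compressible} if there are $F_i,F'_l\in\R^{r\times p}$ with
\begin{equation}\label{Eq:compress}
\sum_{i,l=1}^t\big\|\{G(x_i)^TG(x'_l)-F_i^TF'_l\}^{\mathcal S}\big\|_*\le4c_1t^{3/2}p .
\end{equation}
Suppose that $\psi(y)=\psi_0+\psi_1(y)$, with $\psi_1$ linear, violates (b). Take $F_i=\sqrt2\psi_0+\psi_1(x_i)$ and $F'_l=\psi_1(x'_l)$. The $(i,l)$ matrix in \eqref{Eq:compress} is then the difference of the values of $G^TG-\psi^T\psi$ at $(x_i\pm x'_l)/\sqrt2$. For a uniformly random frame, the sum thus has mean less than $2c_1t^{3/2}p$, so more than half of the frames are compressible. We show below that a fixed frame is compressible with probability at most $1/8$ over $G$. By Fubini's theorem and Markov's inequality, (b) then fails with probability at most $1/4$, which proves the lemma.

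Fix a frame. The matrices $G(x_i)=[H_{i1}\ H_{i2}]$ and $G(x'_l)=[H'_{l1}\ H'_{l2}]$, split into halves of $p/2$ columns, are independent copies of $G_1$. Let $\chi\in\R^M$, with $M=t^2p^2/4$, list the entries of the upper right blocks
\[
H_{i1}^TH'_{l2}+(H'_{l1})^TH_{i2}
\]
of the matrices $\{G(x_i)^TG(x'_l)\}^{\mathcal S}$. Put $\sigma=1/(4\sqrt{tp})$.

Assume \eqref{Eq:compress}, and let $E_{il}$ be the upper right block of its $(i,l)$ matrix. Subtract from $E_{il}$ its best approximation of rank $\lfloor c_1p\rfloor$. The remainder has spectral norm at most $\|E_{il}\|_*/(c_1p)$, hence Frobenius norm at most $\|E_{il}\|_*/\sqrt{c_1p}$, and its $\ell_1$ norm is at most $p/2$ times the latter. Summing over $i,l$ gives
\begin{equation}\label{Eq:l1}
\|\chi-f(\zeta)\|_1\le32\sqrt{c_1}\,\sigma M\quad\text{for some }\zeta .
\end{equation}
Here $f$ is a fixed quadratic map, and $\zeta$ lists the entries of the $F_i$, the $F'_l$ and the two factors of each low-rank approximation. There are at most $2trp+c_1t^2p^2\le12c_1M$ such variables.

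By (F3), the $tp\times tp/2$ matrix $[H_{11}\ \cdots\ H_{t1}]$ has smallest singular value at least $1/4$, except with probability $e^{-\Omega(tp)}$. In that case, conditionally on all blocks other than the $H'_{l2}$, the vector $\chi$ is Gaussian with covariance at least $\sigma^2I$. It is therefore distributed as $\sigma(g+g')$, with $g$ standard Gaussian and $g'$ independent of $g$.

Fix $g'$. If $c_1$ is small enough, (F1) shows that $f(\zeta)/\sigma-g'$ takes at most $e^{M/100}$ sign patterns. For a fixed pattern $s$, the events ``$|g_a|\ge1/2$ and ${\rm sign}(g_a)\ne s_a$'' are independent and have probability at least $0.3$. By Hoeffding's inequality, at least $M/5$ of them occur, except with probability $e^{-M/50}$. Thus, except with probability $e^{-M/100}$, we have $\|\chi-f(\zeta)\|_1\ge\sigma M/10$ for all $\zeta$. This contradicts \eqref{Eq:l1} when $32\sqrt{c_1}<1/10$. The two exceptional probabilities sum to at most $1/8$ when $C_1$ is large.
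\endproof

We now define the system. Let $0<\e\le1$, $\gamma=1+\e$, $m\ge n/4$ and $n\ge C\e^{-10}$, with $C$ large. Set
\[
p=2\lfloor n/16\rfloor,\qquad d=2p,\qquad j=\lceil2\e^{-5}\rceil,\qquad \nu=n-d-1-j .
\]
Then $\e^{-10}\le d\le m$, $j\le p$ and $\nu\ge n/2$. Take $G$ from Lemma~\ref{Lem:hard}, for an integer $1\le t\le\e^{-2}$ to be chosen at the end. Let $g_0\in\R^p$ and $g_1\in\R^{tp}$ be independent standard Gaussian vectors, and define the random matrix $\Xi\in\R^{(1+j)\times d}$ by
\[
\begin{pmatrix}y_0\\y\end{pmatrix}^T\Xi\begin{pmatrix}z_0\\z_1\end{pmatrix}=y_0\,g_0^Tz_0+g_1^TG(y)z_1,\qquad z_0,z_1\in\R^p .
\]
Let $\Phi(P)=\E[\Xi^TP\Xi]$. For a unit vector $y$, write $\hat y=(1,y)\in\R^{1+j}$ and
\[
\Phi_y:=\Phi(\hat y\hat y^T)=\diag\big(I_p,\,G(y)^TG(y)\big).
\]
Note that $\|\Phi_y\|\le100$, $\tr\,\Phi_y\ge p$, and $\|\Phi(P)\|\le100\,\tr P$ for $P\succeq0$. We also apply $\Phi$ to matrices of order $1+j+\nu$, by reading their leading block of order $1+j$.

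Split the state into three groups, of dimensions $d$, $1+j$ and $\nu$, and let $\bar A$, $\bar B$ and $\tilde A$ be zero.
\begin{itemize}
\item In the Lyapunov form, $\tilde B$ sends the first $d$ inputs to the second group through $\Xi$. Let $J\in\R^{m\times n}$ copy the first group to these inputs.
\item In the covariance form, $\tilde B$ sends the first $1+j$ inputs to the first group through $\Xi^T$. Let $J$ copy the second group to these inputs.
\end{itemize}
All other entries of $\tilde B$ and $J$ vanish. In both cases, for $S\in\S^d$, $Z\in\S^{1+j+\nu}$ and $\tau\in\R$,
\begin{equation}\label{Eq:section}
\big(\diag(S,Z),\tau J\big)\in\mathcal C_\gamma\iff Z\succ0\ \text{ and }\ S\succ\gamma\tau^2\Phi(Z^{-1}),
\end{equation}
and likewise with $1$ in place of $\gamma$.

The noise $g_1$ is the incompressible part. The $\nu$ noise-free states will multiply the cost of each noise source by $\nu$. The noise $g_0$ will prevent an LMI from using different noise models for different vectors $y$.

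\section{Lower bound for arbitrary LMIs in $(X,Y)$}\label{S:lower}
In the first two subsections, we fix the system of Section~\ref{S:system} and an LMI of size $N$ with conservatism at most $\gamma$. We first show that the relevant part of this LMI has a Kronecker structure. We then extract a noise model from that structure.

\subsection{Kronecker representation of the LMI}

\begin{lemma}\label{Lem:positive}
Let $\Lambda$ be a positive map and put $\phi(v)=\Lambda(e_1e_1^T)^{1/2}v$. For a vector $q$ with first entry $1$, let $\mathcal N(q)=\ker\Lambda(\|q\|^2I-qq^T)$. If $v\in\mathcal N(q)$, $v'\in\mathcal N(q')$ and $Z$ is symmetric, then
\begin{enumerate}[label=(\alph*)]
\item $Zq=0$ implies $\Lambda(Z)v=0$;
\item $v^T\Lambda(Z)v'=(q^TZq')\,\phi(v)^T\phi(v')$.
\end{enumerate}
\end{lemma}

\paragraph*{Proof}
If $Zq=0$, both matrices $\mu(\|q\|^2I-qq^T)\pm Z$ are positive semidefinite for large $\mu$. The quadratic forms of their images under $\Lambda$ sum to zero at $v$. Both images therefore annihilate $v$, which gives (a).

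The two sides of (b) agree at $Z=e_1e_1^T$. It remains to show that the left side vanishes when $q^TZq'=0$. If $q\ne q'$, these vectors are linearly independent. Writing the form $Z$ in a basis that starts with $q,q'$ gives $Z=Z_1+Z_2$, with symmetric terms such that $Z_1q=0$ and $Z_2q'=0$. Then (a) applies.

If $q=q'$, put $x=Zq/\|q\|^2$, which is orthogonal to $q$. Both $Z-\{qx^T\}^{\mathcal S}$ and $xx^T$ annihilate $q$. By (a), for every real $\mu$,
\[
0\le v^T\Lambda\big((x+\mu q)(x+\mu q)^T\big)v=\mu\,v^T\Lambda(Z)v+\mu^2v^T\Lambda(qq^T)v .
\]
Hence $v^T\Lambda(Z)v=0$ on $\mathcal N(q)$, and polarization gives (b).
\endproof

Suppose that $\Lambda(I)\succ0$. To a finite sum $v=\sum_iv_i$, with $v_i\in\mathcal N(q_i)$, associate the matrix $V=\sum_iq_i\phi(v_i)^T$. By Lemma~\ref{Lem:positive},
\begin{equation}\label{Eq:identify}
v^T\Lambda(Z)v=\tr(V^TZV).
\end{equation}
Taking $Z=I$ shows that $v\mapsto V$ is a well-defined linear injection.

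\begin{proposition}\label{Prop:normal}
There exist integers $\kappa$ and $r\le N/\nu$, subspaces $\mathcal W\subseteq\R^d\otimes\R^\kappa$ and $\mathcal V\subseteq\R^{(1+j)\times r}$, a bilinear form $\beta$ on $\mathcal W\times\mathcal V$, and a set $\mathcal Y$ of full measure in the unit sphere of $\R^j$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $w\in\mathcal W$, $V\in\mathcal V$ and $P\in\S^{1+j}_{++}$,
\begin{equation}\label{Eq:U}
\beta(w,V)^2\le\gamma\,\big(w^T(\Phi(P)\otimes I)w\big)\,\tr(V^TP^{-1}V).
\end{equation}
\item For all $y\in\mathcal Y$ and $z\in\{\pm d^{-1/2}\}^d$, there are unit vectors $\omega,\phi$ with $z\otimes\omega\in\mathcal W$, $\hat y\phi^T\in\mathcal V$ and
\begin{equation}\label{Eq:L}
\beta(z\otimes\omega,\hat y\phi^T)^2\ge z^T\Phi_yz .
\end{equation}
\end{enumerate}
\end{proposition}

\paragraph*{Proof}
\emph{Step 1: reduction to two blocks.} Restrict $L$ to the variables $\theta=(S,\tau,Z)$ of \eqref{Eq:section}, and let
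\[
\Lambda(\theta)=\Lambda_1(S)+\tau\Lambda_0+\Lambda_2(Z)
\]
be its linear part. Put $\theta_0=(I,0,I)$. Since $\mathcal C_\gamma$ is a cone, $\Lambda\succeq0$ on the closure of the set \eqref{Eq:section}. In particular, $\Lambda_1$ and $\Lambda_2$ are positive. Conversely, if $\Lambda(\theta)\succeq0$ and $Z\succ0$, then $L(\theta_0+\mu\theta)\succ0$ for all $\mu>0$, and letting $\mu\to\infty$ gives $S\succeq\tau^2\Phi(Z^{-1})$. As $\theta_0$ is interior to \eqref{Eq:section}, every $\Lambda(\theta)$ annihilates $\ker\Lambda(\theta_0)$. We remove this kernel and assume $\Lambda(\theta_0)\succ0$.

Decompose the space as $\mathcal H_1\oplus\mathcal H_2$, with $\mathcal H_2=\ker\Lambda_1(I)$ and $\mathcal H_1=\mathcal H_2^\perp$. Every $\Lambda_1(S)$ annihilates $\mathcal H_2$. The $(2,2)$ block of $\tau\Lambda_0+\Lambda_2(I)$ is thus positive semidefinite for every $\tau$, as one sees by taking $S$ large. So the $(2,2)$ block of $\Lambda_0$ is zero. With $D_\mu=\diag(\mu^{-1}I,\mu I)$, it follows that
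\[
\hat L(S,Z):=\lim_{\mu\to\infty}D_\mu\,\Lambda(\mu^2S,1,\mu^{-2}Z)\,D_\mu=\begin{pmatrix}L_1(S)&L_{12}\\L_{12}^T&L_2(Z)\end{pmatrix},
\]
where $L_i$ is the $(i,i)$ block of $\Lambda_i$ and $L_{12}$ is the $(1,2)$ block of $\Lambda_0$. The maps $L_i$ are positive and $L_i(I)\succ0$. The scaling preserves \eqref{Eq:section}, so for $Z\succ0$,
\begin{equation}\label{Eq:sandwich}
\hat L\big(\gamma\Phi(Z^{-1}),Z\big)\succeq0,\qquad\quad \hat L(S,Z)\succ0\ \Rightarrow\ S\succeq\Phi(Z^{-1}).
\end{equation}

\emph{Step 2: choice of coordinates.} For $h\in\R^{\nu\times(1+j)}$, let $Z(h)=[h\ \ {-I}]^T[h\ \ {-I}]$. Choose $h_0$ that maximizes the rank of $L_2(Z(h))$, and replace $L_2(Z)$ by $L_2(Q^TZQ)$, where $Q=\left(\begin{smallmatrix}I&0\\-h_0&I\end{smallmatrix}\right)$. This congruence does not change the leading block of $Z^{-1}$, so \eqref{Eq:sandwich} remains true. Since $Q^TZ(h)Q=Z(h+h_0)$, the rank is now maximal at $h=0$. Expand by degree:
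\[
L_2(Z(\mu h))=H_0-\mu H_1(h)+\mu^2H_2(h),\qquad H_1(h)=L_2\begin{pmatrix}0&h^T\\h&0\end{pmatrix},
\]
with $H_0=L_2(\diag(0,I))$ and $H_2(h)=L_2(\diag(h^Th,0))$. For small $\mu$, the block of this matrix on the range of $H_0$ is invertible. By maximality of the rank, its Schur complement vanishes. The coefficient of $\mu^2$ in that complement gives
\begin{equation}\label{Eq:curv}
v^TH_2(h)v'=v^TH_1(h)H_0^+H_1(h)v',\qquad v,v'\in\ker H_0 .
\end{equation}

\emph{Step 3: the bound on $r$.} Apply Lemma~\ref{Lem:positive} to $L_2$, and write $\mathcal N_y=\mathcal N((\hat y,0))$. Part (a) of that lemma gives $\mathcal N_y\subseteq\ker H_0$. Let $\mathcal Y$ be the set of unit vectors $y$ for which $\dim\mathcal N_y$ is minimal. Its complement is a proper algebraic subset of the sphere. Thus $\mathcal Y$ is open and has full measure, and $\mathcal N_y$ varies continuously on it. Let $\mathcal V$ be the span of the $\mathcal N_y$, $y\in\mathcal Y$, and let $r=\dim\phi(\mathcal V)$.

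Define $U_v:\R^\nu\to\mathcal H_2$, linearly in $v$, by $U_vg=(H_0^+)^{1/2}H_1(ge_1^T)v$. For $v\in\mathcal N_y$, Lemma~\ref{Lem:positive}(a) shows that $H_1(h)v$ depends only on $h\hat y$. Hence $(H_0^+)^{1/2}H_1(h)v=U_vh\hat y$. For $v'\in\mathcal N_{y'}$, equation \eqref{Eq:curv} and Lemma~\ref{Lem:positive}(b) now give
\[
(h\hat y)^TU_v^TU_{v'}(h\hat y')=(h\hat y)^T(h\hat y')\,\phi(v)^T\phi(v').
\]
If $y\ne y'$, the vectors $h\hat y$ and $h\hat y'$ can be chosen independently, so
\[
U_v^TU_{v'}=\phi(v)^T\phi(v')\,I_\nu .
\]
This identity extends to $y=y'\in\mathcal Y$ by continuity, and then to all of $\mathcal V$ by bilinearity. Choose $v_1,\dots,v_r\in\mathcal V$ with orthonormal images under $\phi$. The matrix $[U_{v_1}\ \cdots\ U_{v_r}]$ has $r\nu$ orthonormal columns, and therefore $r\nu\le N$.

\emph{Step 4: the two inequalities.} Use \eqref{Eq:identify} to regard $\mathcal V$ as a subspace of $\R^{(1+j)\times r}$, omitting the $\nu$ zero rows. Let $\mathcal W$ be the span of the spaces $\ker L_1(I-zz^T)$, $z\in\{\pm d^{-1/2}\}^d$. The same identification for $L_1$ places $\mathcal W$ in some $\R^d\otimes\R^\kappa$. It turns the form $L_1(S)$ into $S\otimes I$, and the vectors of $\ker L_1(I-zz^T)$ into products $z\otimes\omega$. Let $\beta$ be the form $w^TL_{12}v$. Then \eqref{Eq:U} follows from the first part of \eqref{Eq:sandwich} with $Z=\diag(P^{-1},I)$.

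For (b), put $q=(\hat y,0)$ and $b=z^T\Phi_yz>0$. For $\mu>1$, let
\[
S_\mu=(1-\mu^{-1})\,b\,\big(I+\mu(I-zz^T)\big),\qquad Z_\mu=\tfrac12I+\mu(2I-qq^T).
\]
We have $Z_\mu^{-1}\succeq qq^T$ and $z^TS_\mu z<b$. By \eqref{Eq:sandwich}, $\hat L(S_\mu,Z_\mu)$ is not positive definite, although its diagonal blocks are. So there are $w,v$ with $w^TL_1(I)w=1$, $v^TL_2(I)v=2$ and
\[
(w^TL_{12}v)^2\ge(1-\mu^{-1})\,b\,\big(1+\mu\,w^TL_1(I-zz^T)w\big)\big(1+\mu\,v^TL_2(2I-qq^T)v\big).
\]
The left side is bounded in $\mu$. Any limit point as $\mu\to\infty$ therefore has $w\in\ker L_1(I-zz^T)$, $v\in\mathcal N_y$ and $(w^TL_{12}v)^2\ge b$. By \eqref{Eq:identify}, the normalizations say that $\omega$ and $\phi$ are unit vectors.
\endproof

\subsection{Extraction of a noise model}
The vector $\omega$ in \eqref{Eq:L} may depend on both $z$ and $y$. We remove these dependences in turn.

Let $\Pi$ be the orthogonal projector onto $\mathcal W$, let $\Pi^\perp=I-\Pi$, and extend $\beta$ by $\beta(w,V)=\beta(\Pi w,V)$. For $y\in\mathcal Y$, let $\mathcal E_y=\{\phi\in\R^r:\hat y\phi^T\in\mathcal V\}$, and define $\Theta_y\succeq0$ by
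\[
w^T\Theta_yw=\max\big\{\beta(w,\hat y\phi^T)^2:\ \phi\in\mathcal E_y,\ \|\phi\|\le1\big\}.
\]
Its rank is at most $r$. Taking $P=\hat y\hat y^T+\mu^{-1}I$ in \eqref{Eq:U} and letting $\mu\to\infty$ gives
\[
D_y:=\gamma\,\Pi(\Phi_y\otimes I)\Pi-\Theta_y\succeq0 .
\]
In particular, $\|\Theta_y\|$ and $\|D_y\|$ are $O(1)$.

For a symmetric matrix $Q$ on $\R^d\otimes\R^\kappa$ and $\omega\in\R^\kappa$, write
\[
Q^\omega=(I\otimes\omega)^TQ(I\otimes\omega)\in\S^d,\qquad \ell(\omega)=\tfrac1d\,\tr\,(\Pi^\perp)^\omega .
\]
For a unit vector $\omega$ and $S\in\S^d$, we have
\[
\big(\Pi(S\otimes I)\Pi\big)^\omega=S-\{S\,(\Pi^\perp)^\omega\}^{\mathcal S}+\big(\Pi^\perp(S\otimes I)\Pi^\perp\big)^\omega,
\]
and consequently
\begin{equation}\label{Eq:leak}
\big\|\big(\Pi(S\otimes I)\Pi\big)^\omega-S\big\|_*\le3d\,\ell(\omega)\,\|S\| .
\end{equation}
Several statements below assume that
\begin{equation}\label{Eq:small}
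\e\le\e_0\quad\text{and}\quad r\le p/\e^2,
\end{equation}
where $\e_0\le1/3$ is a sufficiently small constant.

\begin{lemma}\label{Lem:z}
We always have $r=\Omega(p)$. Under \eqref{Eq:small}, for every $y\in\mathcal Y$ there is a unit vector $\omega_y$ with
\[
\ell(\omega_y)\le2\e^7\qquad\text{and}\qquad\tr\,D_y^{\omega_y}=O(\e d).
\]
\end{lemma}

\paragraph*{Proof}
Fix $y$. Let $z$ be uniform on $\{\pm d^{-1/2}\}^d$, and take $\omega(z)$ from \eqref{Eq:L}. The functions $d\,z_az_{a'}$, $a<a'$, are orthonormal. For any matrix-valued function $M$, Bessel's inequality thus gives
\begin{equation}\label{Eq:Bessel}
\big\|\E\big[(d\,zz^T-I)\otimes M(z)\big]\big\|_F^2\le2\,\E\|M(z)\|_F^2 .
\end{equation}
Let $W=\E[d\,zz^T\otimes\omega(z)\omega(z)^T]$ and $\bar W=\E[\omega(z)\omega(z)^T]$. Then $\Delta=W-I\otimes\bar W$ satisfies $\|\Delta\|_F\le\sqrt2$. By \eqref{Eq:L}, $\tr(\Theta_yW)\ge\tr\,\Phi_y$. If $(\lambda_i,\omega_i)$ are orthonormal eigenpairs of $\bar W$, then $\sum_i\lambda_i=1$ and
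\begin{equation}\label{Eq:avg}
\sum_i\lambda_i\,\tr\,\Theta_y^{\omega_i}\ge\tr\,\Phi_y-O(\sqrt r),\qquad\sum_i\tr\,\Theta_y^{\omega_i}=\tr\,\Theta_y=O(r).
\end{equation}
Since $\tr\,\Phi_y\ge p$, this proves $r=\Omega(p)$.

Assume \eqref{Eq:small}. Then $\sqrt r\le\e d$, and the terms with $\lambda_i<\e^3$ contribute $O(\e^3r)=O(\e d)$ to the first sum in \eqref{Eq:avg}. For small $\e_0$, some index therefore has $\lambda_i\ge\e^3$ and $\tr\,\Theta_y^{\omega_i}\ge\tr\,\Phi_y-O(\e d)$. Set $\omega_y=\omega_i$.

As $\Pi^\perp W=0$, we have $\lambda_i\Pi^\perp(I\otimes\omega_i)=-\Pi^\perp\Delta(I\otimes\omega_i)$. Apply \eqref{Eq:Bessel} with $M(z)=\omega(z)\omega(z)^T\omega_i$ to get $\lambda_i^2d\,\ell(\omega_i)\le2\lambda_i$. Hence $\ell(\omega_y)\le2/(d\e^3)\le2\e^7$. The bound on $\tr\,D_y^{\omega_y}$ now follows from \eqref{Eq:leak}.
\endproof

The next lemma uses the noise $g_0$. Its block in $\Phi_y$ does not depend on $y$, and this confines all the vectors $\omega_y$ to a neighborhood of one small subspace.

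\begin{lemma}\label{Lem:y}
Under \eqref{Eq:small}, there is a subspace $\mathcal K\subseteq\R^\kappa$ of dimension at most $2\e^{-2}$ such that $\dist(\omega_y,\mathcal K)^2=O(\e)$ for all $y\in\mathcal Y$.
\end{lemma}

\paragraph*{Proof}
Let $P=\diag(1,\e^{-1}I_j)$, so that $\Phi(P)\preceq Q:=\diag(I_p,100j\e^{-1}I_p)$. Introduce the Euclidean norms
\[
|w|^2=w^T(Q\otimes I)w\ge\|w\|^2,\qquad|V|^2=\tr(V^TP^{-1}V).
\]
By \eqref{Eq:U}, $\beta(w,V)=w^T(Q\otimes I)\mathcal B(V)$ on $\mathcal W\times\mathcal V$, for a linear map $\mathcal B:\mathcal V\to\mathcal W$ with $|\mathcal B(V)|^2\le\gamma|V|^2$. Extend $\mathcal B$ to $\R^{(1+j)\times r}$ with the same bound. The subspace $\mathcal T=\{\mathcal B(e_1\phi^T):\phi\in\R^r\}$ has dimension at most $r$ and does not depend on $y$.

Fix $y$ and $a\le p$, and put
\[
x_a=e_a\otimes\omega_y,\quad w_a=\Pi x_a,\quad\ell_a=\|x_a-w_a\|^2,\quad\vartheta_a=x_a^T\Theta_yx_a,\quad\delta_a=x_a^TD_yx_a .
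\]
The vector $x_a$ lies in the first diagonal block of $Q\otimes I$. Moreover, $\Phi_y\otimes I\succeq x_ax_a^T$ and $x_a^Tw_a=1-\ell_a$. Therefore
\[
|w_a|^2\le1+100j\e^{-1}\ell_a,\qquad 1-2\ell_a-\delta_a\le\vartheta_a=O(1).
\]
By the definition of $\Theta_y$, there is $\phi\in\mathcal E_y$ with $\|\phi\|^2=\vartheta_a$ such that $V=\hat y\phi^T$ satisfies $\beta(w_a,V)=\vartheta_a$. We have $|V|^2=\gamma\vartheta_a$ and $|V-e_1\phi^T|^2=\e\vartheta_a$. Thus
\[
|w_a-\mathcal B(V)|^2\le|w_a|^2-2\vartheta_a+\gamma^2\vartheta_a=O\big(\e+\delta_a+j\e^{-1}\ell_a\big),
\]
and $\dist(x_a,\mathcal T)^2$ obeys a bound of the same form. By Lemma~\ref{Lem:z} and $j=O(\e^{-5})$, its average over $a\le p$ is $O(\e)$.

Let $\Pi_{\mathcal T}$ be the orthogonal projector onto $\mathcal T$, and consider the quadratic form
\[
\omega\mapsto\frac1p\sum_{a\le p}\|\Pi_{\mathcal T}(e_a\otimes\omega)\|^2 .
\]
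Its eigenvalues lie in $[0,1]$, its trace is at most $r/p\le\e^{-2}$, and its value at each $\omega_y$ is $1-O(\e)$. The span $\mathcal K$ of its eigenvectors with eigenvalue at least $1/2$ has the required properties.
\endproof

\begin{proposition}\label{Prop:model}
There is a constant $C_2$ such that, under \eqref{Eq:small}, some linear map $\psi:\R^{1+j}\to\R^{r\times d}$ satisfies
\[
\E_y\big\|\psi(\hat y)^T\psi(\hat y)-\Phi_y\big\|_*\le C_2\,\e p .
\]
\end{proposition}

\paragraph*{Proof}
By (F2), the unit ball of $\mathcal K$ has a $\sqrt\e$-net with at most $\exp(4\e^{-3})$ points. Partition $\mathcal Y$ into classes according to a net point nearest to the projection of $\omega_y$ onto $\mathcal K$. Fix a class and let $\omega$ be one of its vectors $\omega_y$. For every $y$ in the class, $\|\omega-\omega_y\|^2=O(\e)$ by Lemma~\ref{Lem:y}. Since $D_y\succeq0$,
\[
\tr\,D_y^\omega\le2\,\tr\,D_y^{\omega_y}+2d\,\|D_y\|\,\|\omega-\omega_y\|^2=O(\e d).
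\]
Together with \eqref{Eq:leak}, this gives
\begin{equation}\label{Eq:close}
\|\Theta_y^\omega-\Phi_y\|_*=O(\e d)\qquad\text{on the class.}
\end{equation}

We next construct a linear map for this class. Define $\Sigma\succ0$ by $q^T\Sigma q=\tr\,\Phi(qq^T)+\e d\|q\|^2$. By \eqref{Eq:leak} and $600\e^7\le\e$, we have $\tr\big(\Pi(\Phi(P)\otimes I)\Pi\big)^\omega\le\tr(\Sigma P)$ for all $P\succ0$. For $\mathbf V=[V_1\ \cdots\ V_d]$ with $V_a\in\mathcal V$, put $F(\mathbf V)=\sum_a\beta(e_a\otimes\omega,V_a)$. Then \eqref{Eq:U} and the Cauchy--Schwarz inequality give
\[
F(\mathbf V)^2\le\gamma\,\tr(\Sigma P)\,\tr(\mathbf V^TP^{-1}\mathbf V).
\]
Choose $\Sigma^{1/2}P\Sigma^{1/2}=(\Sigma^{1/2}\mathbf V\mathbf V^T\Sigma^{1/2})^{1/2}+\mu^{-1}I$ and let $\mu\to\infty$. This yields $|F(\mathbf V)|\le\sqrt\gamma\,\|\Sigma^{1/2}\mathbf V\|_*$. By the Hahn--Banach theorem, $F(\mathbf V)=\tr(\Psi^T\mathbf V)$ for some $\Psi=[\Psi_1\ \cdots\ \Psi_d]$ with $\|\Sigma^{-1/2}\Psi\|\le\sqrt\gamma$. The map $\psi(q)=[\Psi_1^Tq\ \cdots\ \Psi_d^Tq]$ then satisfies
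\[
\|\psi(q)\|_F^2\le\gamma\,q^T\Sigma q,\qquad\beta(z\otimes\omega,\hat y\phi^T)=\phi^T\psi(\hat y)z\quad(z\in\R^d,\ \phi\in\mathcal E_y).
\]
The second relation gives $\psi(\hat y)^T\psi(\hat y)\succeq\Theta_y^\omega$. By the first relation and \eqref{Eq:close}, the difference of these matrices has trace $O(\e d)$ on the class. Hence
\[
f(y):=\big\|\psi(\hat y)^T\psi(\hat y)-\Phi_y\big\|_*\le C_3\,\e d
\]
on the class, for a constant $C_3$.

The closed sets $\{f\le C_3\e d\}$, one for each class, cover $\mathcal Y$. One of them therefore has measure at least $\exp(-4\e^{-3})$. The corresponding $f$ is $O(d)$-Lipschitz on the sphere, because $\|\psi(q)\|_F=O(\sqrt d\,\|q\|)$, $\|G(y)\|_F=O(\sqrt d\,\|y\|)$ and $\|M^TM'\|_*\le\|M\|_F\|M'\|_F$. By (F4),
\[
\E_yf\le C_3\e d+O\Big(d\sqrt{\e^{-3}/j}\Big)=O(\e p).
\]
\endproof

\subsection{Link with the size of the LMI}

\begin{theorem}\label{Th:lower}
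There are constants $c,C>0$ with the following property. Let $0<\e\le1$, $n\ge C\e^{-10}$ and $m\ge n/4$. For each of the forms \eqref{Eq:Lyap} and \eqref{Eq:Cov}, there is a system \eqref{Eq:sys} with Gaussian uncertainties and $\mathcal C_{1+\e}\ne\emptyset$ for which every LMI in $(X,Y)$ with conservatism at most $1+\e$ has size
\[
N\ge c\,n^2/\e^2 .
\]
\end{theorem}

\paragraph*{Proof}
None of the constants above depends on $t$. Let $\e_1=\min\{\e_0,c_1/(2C_2)\}$. If $\e>\e_1$, take $t=1$. Lemma~\ref{Lem:z} gives $r=\Omega(p)=\Omega(p/\e^2)$.

If $\e\le\e_1$, take $t=\lfloor(\e_1/\e)^2\rfloor$ and suppose that $r\le c_1tp$. Then \eqref{Eq:small} holds. The last $p$ columns of the matrix $\psi(\hat y)$ in Proposition~\ref{Prop:model} form an affine function of $y$. Its error in Lemma~\ref{Lem:hard}(b) is at most $C_2\e p\le c_1p/(2\sqrt t)$, which is a contradiction. Hence $r>c_1tp=\Omega(p/\e^2)$.

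In both cases, Proposition~\ref{Prop:normal} gives $N\ge\nu r=\Omega(n^2/\e^2)$.
\endproof

\begin{remark}
The bound persists when the means and the covariance of the hard system are slightly perturbed. In particular, it holds for some systems whose uncertainties have a nonsingular covariance matrix. Otherwise, take systems converging to the hard one, with LMIs $L_i$ of conservatism at most $1+\e$ and of a common size below the bound. Normalize them by congruence so that $L_i(I,0)=I$. For large $i$ they are positive definite on a fixed ball around $(I,0)$, so their coefficients are bounded and a subsequence converges. The inclusions of Definition~\ref{Def} pass to the limit with non-strict inequalities. The sets involved are open, so convex combinations with $(I,0)$ restore strictness. This contradicts Theorem~\ref{Th:lower}.
\end{remark}

\section{Reduced-size controller design}\label{S:upper}
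The order of Theorem~\ref{Th:lower} is attained by replacing the matrices $F_i$ in \eqref{Eq:exact} with a smaller number of random combinations.

\begin{proposition}\label{Prop:upper}
For every system \eqref{Eq:sys}, every $0<\e\le1$ and each of the two forms, there is an LMI in $(X,Y)$ of size $O(n(n+m)/\e^2)$ with conservatism at most $1+\e$.
\end{proposition}

\paragraph*{Proof}
We may assume $\tilde F\ne0$. With the $F_i$ of \eqref{Eq:Kraus}, let $f(y,z)=(y^TF_iz)_i$. This is a quadratic map in $v=2n+m$ variables. Let $\mathcal T$ be the set of its normalized nonzero values.

We bound the size $\mathcal P$ of a $\delta$-separated subset of $\mathcal T$, for $\delta\le2$, by the sampling argument of \cite{Dudley}. A uniformly random hyperplane through the origin separates two of these points with probability at least $\delta/\pi$. By a union bound, some $M=v+\lfloor2\pi\delta^{-1}\log\mathcal P\rfloor$ hyperplanes separate all pairs. Then (F1) gives $\mathcal P\le(16eM/v)^v$. With $s=v^{-1}\log\mathcal P$, this reads
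\[
e^s\le16e(1+2\pi s/\delta)=O(e^{s/2}/\delta).
\]
Hence $\log\mathcal P=O(v\log(4/\delta))$, and the integral in (F5) is $O(\sqrt v)$.

It follows that, for some $r'=O(v/\e^2)$, there is a matrix $\Gamma$ with $r'$ rows such that $\big|\|\Gamma x\|-\sqrt{r'}\big|\le\e\sqrt{r'}/6$ on $\mathcal T$. Put $F'_l=\sum_i\Gamma_{li}F_i/\big((1-\e/6)\sqrt{r'}\big)$. As $(1+\e/6)^2\le(1+\e)(1-\e/6)^2$, we obtain
\[
\E\big[(y^T\tilde Fz)^2\big]\le\sum_{l=1}^{r'}(y^TF'_lz)^2\le(1+\e)\,\E\big[(y^T\tilde Fz)^2\big]\qquad\text{for all }y,z .
\]
Decomposing $P\succeq0$ into rank-one terms shows that $\sum_l(F'_l)^TPF'_l$ lies between $\E[\tilde F^TP\tilde F]$ and $(1+\e)\E[\tilde F^TP\tilde F]$. The same holds with $\tilde F$ and the $F'_l$ transposed. The LMI \eqref{Eq:exact} built from the $F'_l$, of size $n(r'+2)$, therefore satisfies Definition~\ref{Def}.
\endproof

\begin{corollary}\label{Cor:tight}
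Let $0<\e\le1$, $n\ge C\e^{-10}$ and $n/4\le m=O(n)$. In each of the two forms, the worst case over all systems of the least size of an LMI in $(X,Y)$ with conservatism at most $1+\e$ is $\Theta(n^2/\e^2)$.
\end{corollary}

\paragraph*{Proof}
Combine Theorem~\ref{Th:lower} and Proposition~\ref{Prop:upper}.
\endproof

\section{Conservatism assessment of the condition of size $4n^2+nm$}\label{S:assess}
The condition of \cite[Theorem~3]{Source} has variables $\mathbf X\in\S^{n^2}_{++}$, $S\in\R^{n\times n}$ and $T\in\R^{m\times n}$, and returns $K=TS^{-1}$. It becomes an LMI once a multiplier $N_0$ is fixed. We consider only the choice of $N_0$ displayed after that theorem. With $R=\bar AS+\bar BT$, the principal submatrix on block rows $1$, $3$ and $4$ of the condition reads
\begin{equation}\label{Eq:source}
\diag(\mathbf X,0,0)\prec\left\{\begin{pmatrix}I_n\otimes S&0&0\\-I_n\otimes R&S\otimes I_n&0\\-I_n\otimes T&0&S\otimes I_m\end{pmatrix}\right\}^{\mathcal S}.
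\end{equation}

\begin{proposition}\label{Prop:source}
If \eqref{Eq:source} holds with $\mathbf X\succ0$, then
\[
\left\|\begin{pmatrix}\bar A+\bar BK\\K\end{pmatrix}\right\|<2\qquad\text{and}\qquad\|\bar A\|<2\sqrt{1+\|\bar B\|^2}.
\]
\end{proposition}

\paragraph*{Proof}
The diagonal blocks give $S+S^T\succ0$. Let $\lambda$ be the least eigenvalue of $(S+S^T)/2$, with unit eigenvector $q$. For $x\ne0$, evaluate \eqref{Eq:source} on the vector $\big(q\otimes x,\ q\otimes Rx/(2\lambda),\ q\otimes Tx/(2\lambda)\big)$. Using $\|Sx\|\ge\lambda\|x\|$, we get
\[
\|Rx\|^2+\|Tx\|^2<4\lambda\,x^TSx\le4\|Sx\|^2 .
\]
Substituting $S^{-1}x$ for $x$ gives the first bound. The second follows from $\bar A=(\bar A+\bar BK)-\bar BK$.
\endproof

For $\bar B=I$, this condition is thus infeasible at every variance as soon as $\|\bar A\|\ge2\sqrt2$, although $K=-\bar A$ is stabilizing for all small variances. It therefore guarantees no fraction of the admissible variance. This also explains the infeasibility reported in \cite[Table~1]{Source} for the example $\Gamma_1$, where $\bar B=I$ and $\|\bar A\|>3.6$.

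\section{Discussion \& Conclusion}\label{S:conclusion}
This paper determined, up to constant factors and in the range of Corollary~\ref{Cor:tight}, the size that an LMI in $(X,Y)$ needs in order to lose at most a factor $1+\e$ in variance. For $m=n$, the quadratic order targeted in \cite{Source} is the right one within this class. Any fixed conservatism $1+\e\le2$ is achievable at that order, and none is achievable for all systems at size $o(n^2)$. At the size $4n^2+nm=5n^2$ itself, the worst-case conservatism exceeds an absolute constant greater than $1$ for all large $n$.

The lower bound is a worst-case statement with unoptimized constants, and it says nothing about low-dimensional examples. It concerns the approximation of the whole feasible set, and Remark~\ref{Rem:slack} shows that, in the covariance form, it fails once a slack matrix is allowed.

Two questions remain open. The first is whether the law $n^2/\e^2$ extends from $\e\approx n^{-1/10}$ down to $\e\approx n^{-1/2}$, where it meets the size of the exact condition. The second is whether slack variables can give the Lyapunov form a description of subquadratic size.

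\end{document}
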